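\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\bF}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\fR}{\mathfrak R}
\newcommand{\bu}{\mathbf u}
\newcommand{\fu}{{\bar{\mathbf u}}}
\newcommand{\ud}{\mathrm d}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\one}{\mathbf 1}

\begin{document}

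\title[Self-protection with a given loss law]{The effect of self-protection over all risk models with a given Poisson or Hawkes loss law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In continuous-time prevention models, self-protection multiplies the claim arrival intensity by a factor between some $\gamma\in(0,1)$ and $1$. The intensity depends on the filtration, while loss data collected without prevention determine at most the law of the losses. We fix this law, either compound Poisson or marked linear Hawkes with bounded kernel, and let the filtration vary. For a compound Poisson law, the factors by which self-protection can change the expected number of claims, over all horizons, fill exactly the interval $[\gamma,\gamma^*)$, where $\gamma^*>1$ solves $\log\gamma^*+1/\gamma^*=\log\gamma+1/\gamma$. In particular, halving the intensity at every instant can multiply the expected number of claims by $2.46$. For both classes of laws, two Volterra equations bound the exponential moment of the losses, for every filtration and every self-protection strategy. The lower bound is attained in the natural filtration, and the upper bound is sharp on the logarithmic scale for large portfolios. We also compute the infimum over all filtrations of the optimal expected exponential disutility and, for pure self-protection, its supremum.
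\end{abstract}

\maketitle

\section{Introduction}

A firm that patches its servers, or a municipality that raises its dikes, pays now to make a loss less likely. Since \cite{EB} such actions have been called self-protection, as opposed to self-insurance, which makes a loss smaller. In continuous time the usual description is that self-protection multiplies the claim arrival intensity by a factor below one. Ruin criteria for compound Poisson losses are treated in \cite{GLRT} and, with dynamic strategies, in \cite{KS}. Exponential utility is considered in \cite{BHK} for a constant intensity and in \cite{BCCS} for clustered claims.

Ceci and Cretarola \cite{CC} combine the two kinds of prevention and solve the exponential utility problem by backward stochastic differential equations (BSDEs), leaving the filtration unspecified. This generality raises a question. An intensity is defined only relative to a filtration, so in their framework the filtration determines what prevention does, and not only what the agent knows. On the other hand, a record of past losses, however long, reveals only their law. \emph{Given the law of the losses without prevention, what can the effect of prevention be?}

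That the answer is not unique has long been understood. Feller \cite{Fe} pointed out that true contagion and hidden heterogeneity can produce the same counts, and hidden heterogeneity is known to distort hazard ratios \cite{ACR}. By Burke's theorem \cite{Bu}, the departures from a stationary $M/M/1$ queue form a Poisson process, yet slowing the server a little leaves their long-run rate unchanged. To our knowledge, the range of possible effects has not been determined. Interventions that scale an intensity are studied in \cite{RV}, with the relevant history observed. Lemma 1 there shows that, for an event which occurs at most once, a lower intensity gives a lower probability. Robust approaches for point processes, such as \cite{ABDW,DH}, let the intensity, and with it the law, range over an uncertainty set. In our problem the law is known exactly.

We answer the question for marked linear Hawkes laws with bounded kernel (Assumption \ref{ass}), which include the compound Poisson laws. Let $\gamma\in(0,1)$ be the smallest factor that the agent can apply, and let $\gamma^*>1$ solve $\log\gamma^*+1/\gamma^*=\log\gamma+1/\gamma$. Our conclusions are the following.

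(A) For a homogeneous compound Poisson law, prevention multiplies the expected number of claims by a factor in $[\gamma,\gamma^*)$. Each such factor occurs under constant effort, for some horizon and some model with bounded intensity. Thus a permanent cut of the intensity by $90\%$ can make claims $2200$ times more frequent. For a Hawkes law with constant baseline and branching ratio $\beta<1$, the expected number of claims grows linearly in every model if $\gamma^*\beta<1$. If $\gamma^*\beta>1$, there is a model in which prevention makes it grow exponentially.

(B) In every model and under every self-protection strategy, the exponential moment of the losses lies between two bounds given by Volterra equations. The lower bound is attained in the natural filtration, so the textbook compound Poisson and Hawkes models give the most optimistic assessment of a constant effort that is compatible with their law. The upper bound is sharp on the logarithmic scale as the baseline intensity tends to infinity.

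(C) The infimum over all models of the optimal expected disutility of \cite{CC} is the lower bound in (B), whatever the cost functions. For pure self-protection, the supremum is the expected disutility without prevention.

No integrability condition on the unknown intensity is needed. The inequality in (A) comes from the variational formula for relative entropy, used as in the fluctuation--response inequality of \cite{DS}. The main point is its sharpness, which we obtain from a feedback mechanism that leaves the loss law exactly unchanged. It relies on the property of exponential variables that lies behind Burke's theorem. Bounds on exponential moments through H\"older's inequality are developed in \cite{ACD,ABDW}. For (B) we choose the exponent so that the unknown intensity drops out, and we let it vary in time, a device familiar from hypercontractivity \cite{Gr}.

The paper proceeds as follows. Section \ref{sec:model} defines the risk models with a given law and the prevention problem. Section \ref{sec:freq} deals with the claim frequency and Section \ref{sec:util} with the expected utility. Section \ref{sec:opt} is devoted to the optimal value, and Section \ref{sec:const} to the case of a constant baseline. The feedback models are constructed in Appendix \ref{app}.

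\section{Modeling framework}\label{sec:model}

Fix a horizon $T>0$ and a claim size distribution $F$ on $(0,+\infty)$. Claims of sizes $Z_i$ arrive at times $0=T_0<T_1<T_2<\dots$. We denote by $m=\sum_{i\ge1}\delta_{(T_i,Z_i)}$ the jump measure and by $N$ the counting process, and we set
\begin{equation}\label{hawkes}
\hl_t=\mu(t)+\sum_{i\ge 1:\,T_i<t}\ell(Z_i)h(t-T_i),\qquad \hL_t=\int_0^t\hl_s\,\ud s .
\end{equation}

\begin{assumption}\label{ass}
The functions $\mu,h,\ell$ are nonnegative and measurable, $\mu$ and $h$ are bounded, $\inf\mu>0$, and $\bar\ell:=\int\ell\,\ud F<+\infty$.
\end{assumption}

This assumption is in force throughout. Let $\cH$ be the law of the (nonexplosive) marked point process whose compensator in its own filtration is $\hl_tF(\ud z)\ud t$. For $h=0$ it is a compound Poisson law.

\begin{definition}
A \emph{risk model with law $\cH$} consists of a filtered probability space $(\Omega,\F,\P^0;\bF)$ satisfying the usual hypotheses and an adapted jump measure $m$ such that, on $[0,T]$,
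\begin{itemize}
\item[(i)] $m$ has law $\cH$ under $\P^0$;
\item[(ii)] the $(\bF,\P^0)$-compensator of $m$ is $\lambda^0_tF(\ud z)\ud t$, for some predictable $\lambda^0\ge0$.
\end{itemize}
The \emph{natural model} is the one where $\bF$ is generated by $m$, so that $\lambda^0=\hl$.
\end{definition}

We write $\Lambda_t=\int_0^t\lambda^0_s\ud s$ and $\E^0$ for the expectation under $\P^0$. For a positive predictable field $\alpha$ with $\int_0^T\!\int\alpha(t,z)\lambda^0_tF(\ud z)\ud t<+\infty$ a.s., let
\[
\cE^\alpha_t=\prod_{i\le N_t}\alpha(T_i,Z_i)\,\exp\Big(\int_0^t\!\!\int(1-\alpha(s,z))\lambda^0_sF(\ud z)\ud s\Big).
\]
This is a positive local martingale. When it is a martingale, Girsanov's theorem states that $m$ has compensator $\alpha(t,z)\lambda_t^0F(\ud z)\ud t$ under $\cE^\alpha_T\cdot\P^0$, see \cite{Br,Ja}. In \cite{CC} the martingale property is deduced from an exponential moment of $\Lambda_T$. Here it follows from the loss law alone.

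\begin{proposition}\label{girsanov}
In any risk model with law $\cH$, let $\alpha$ be a predictable field which is bounded and bounded away from zero. Then $\cE^\alpha$ is a martingale on $[0,T]$. Under $\Q=\cE^\alpha_T\cdot\P^0$ the variables $N_T$, $\Lambda_T$, $\hL_T$ are integrable, and
\begin{equation}\label{entropy}
\log\rho\;\E^\Q[N_T]-(\rho-1)\E^\Q[\hL_T]\le\E^\Q[\log\cE^\alpha_T],\qquad\forall\rho>0 .
\end{equation}
\end{proposition}

\begin{proof}
Take $K>1$ with $1/K\le\alpha\le K$. Since $\cE^{1/K}=K^{-N}e^{(1-1/K)\Lambda}$ is a supermartingale, $e^{(1-1/K)\Lambda_{T\wedge T_n}}$ has expectation at most $K^n$. The stopped process $\cE^\alpha_{\cdot\wedge T_n}$ is dominated by $K^n$ times this variable, so it is a martingale and defines a probability $\Q_n$.

Let $t\le T$, $\tau=t\wedge T_n$ and $f(t)=\E^{\Q_n}[N_\tau]$. Girsanov's theorem gives $\E^{\Q_n}[\Lambda_\tau]\le Kf(t)$ and $\E^{\Q_n}[\sum_{i\le N_\tau}\ell(Z_i)]\le K^2\bar\ell f(t)$. Therefore
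\[
\E^{\Q_n}[\log\cE^\alpha_\tau]\le(K+\log K)f(t),\qquad
\E^{\Q_n}[\hL_\tau]\le\|\mu\|_\infty t+\|h\|_\infty K^2\bar\ell\int_0^tf(s)\ud s .
\]
The process $\rho^Ne^{(1-\rho)\hL}$ is a positive local martingale in the filtration of $m$, for which $\tau$ is a stopping time. Its value $G$ at $\tau$ thus satisfies $\E^{\Q_n}[G/\cE^\alpha_\tau]=\E^0[G]\le1$. By Jensen's inequality, \eqref{entropy} holds with $(\Q_n,\tau)$ in place of $(\Q,T)$.

The choice $\log\rho=K+\log K+1$ yields $f(t)\le(\rho-1)\E^{\Q_n}[\hL_\tau]$. By Gronwall's lemma, $f(T)\le K'$ with $K'$ independent of $n$. Hence
\[
\E^0[\cE^\alpha_T]\ge\Q_n(T_n>T)\ge1-K'/n,
\]
and $\cE^\alpha$ is a martingale. Since $\Q=\Q_n$ on $\F_{T\wedge T_n}$, integrability follows by monotone convergence. Jensen's inequality at time $T$ then gives \eqref{entropy}.
\end{proof}

We now recall the prevention problem of \cite{CC}. An \emph{effort} is an $\bF$-predictable process $\bu=(u^{(1)},u^{(2)})$ with values in $[0,\zeta_1]\times[0,\zeta_2]$. The costs $c_1,c_2$ are continuous, nondecreasing and null at $0$. The impact functions $\gamma^{(1)},\gamma^{(2)}$ are continuous, nonincreasing and equal to $1$ at $0$. We assume
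\[
\gamma:=\gamma^{(1)}(\zeta_1)\in(0,1),\qquad\delta:=\gamma^{(2)}(\zeta_2)\in[0,1],
\]
and we write $\gamma_t=\gamma^{(1)}(u^{(1)}_t)\in[\gamma,1]$. Let $L^\bu=\cE^\alpha$ with $\alpha(t,z)=\gamma_t$, and let $\E^\bu$ be the expectation under $\P^\bu=L^\bu_T\cdot\P^0$. Under $\P^\bu$ the claim arrival intensity is $\gamma_t\lambda^0_t$. With interest rate $r\ge0$, losses and costs add to the terminal wealth the amount
\[
Y^\bu_T=-\sum_{i\le N_T}e^{r(T-T_i)}\gamma^{(2)}(u^{(2)}_{T_i})Z_i-\int_0^Te^{r(T-t)}\big(c_1(u^{(1)}_t)+c_2(u^{(2)}_t)\big)\ud t .
\]
In a risk model $\fR$, maximizing exponential utility with risk aversion $\eta>0$ amounts to computing
\begin{equation}\label{value}
v(\fR)=\inf_\bu\E^\bu\big[e^{-\eta Y^\bu_T}\big]\in[1,+\infty].
\end{equation}
We call $\fu\equiv(\zeta_1,\zeta_2)$ the \emph{full effort}, and we set
\[
k(t)=\eta\delta e^{r(T-t)},\qquad\Xi=\exp\Big(\sum_{i\le N_T}k(T_i)Z_i\Big).
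\]
Then $e^{-\eta Y^\bu_T}\ge\Xi$ for every effort, and $e^{-\eta Y^\fu_T}$ is a deterministic multiple of $\Xi$. Any constant effort that lowers the intensity becomes the full effort once $\zeta_1,\zeta_2$ are reduced, so our statements about $\fu$ cover all such efforts.

\subsection{Risk models with an initial signal}\label{signal}

Our examples are built as follows. Let $\{W_i\}_{i\ge1}$ be i.i.d.\ standard exponential variables and $\xi$ a random element on the same space. Suppose that the conditional law of $W_i$ given $(\xi,W_1,\dots,W_{i-1})$ has a hazard rate $q_i(\cdot)$. Let $\{Z_i\}$ be i.i.d.\ with law $F$ and independent of $(\xi,\{W_i\})$, and define the claim times recursively by
\[
\hL_{T_i}-\hL_{T_{i-1}}=W_i .
\]
Let $\bF$ be the augmented filtration generated by $m$ and by $\xi$, the latter being known at time $0$. In such a filtration the compensator on $(T_{i-1},T_i]$ is the conditional hazard measure of $(T_i,Z_i)$ given $\F_{T_{i-1}}$, see \cite{Ja}. We apply this fact once without $\xi$ and once with it. It shows that we have a risk model with law $\cH$, defined on all of $[0,+\infty)$, with
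\begin{equation}\label{intensity}
\lambda^0_t=q_i\big(\hL_t-\hL_{T_{i-1}}\big)\,\hl_t,\qquad T_{i-1}<t\le T_i .
\end{equation}

We shall use two more classical facts.
\begin{itemize}
\item[(F1)] If a counting process on $[0,+\infty)$ has infinitely many jumps and a continuous compensator, then the increment of the compensator over $(T_{i-1},T_i]$ is standard exponential and independent of $\F_{T_{i-1}}$, see \cite{Me,Br}.
\item[(F2)] Let $W',R',\sigma$ be independent exponential variables with rates $1$, $n$, $n+1$, and let $D=W'-R'$. Then $(D^++\sigma,D^-+\sigma)$ has the law of $(W',R')$. Indeed, $W'\wedge R'$ is exponential with rate $n+1$ and independent of $D$.
\end{itemize}

\section{The claim frequency under prevention}\label{sec:freq}

Let $I(x)=x-1-\log x$ for $x>0$. For $a\in(0,1)$, we denote by $a^*$ the unique number greater than $1$ such that
\begin{equation}\label{conj}
I(1/a^*)=I(1/a),\qquad\text{that is,}\qquad\log a^*+\frac1{a^*}=\log a+\frac1a .
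\end{equation}
The map $a\mapsto a^*$ decreases from $+\infty$ to $1$.

The next result provides models in which multiplying $\lambda^0$ by $a$ acts almost like multiplying $\hl$ by $a^*$. In these models each claim is preceded by a quiet phase and then by a short phase of exposure. Claims are grouped in blocks of $n$, and long exposure in one block shortens the quiet phases of the next. Without prevention this feedback cannot be seen in the losses. Prevention lengthens the exposure and sets it off.

\begin{proposition}\label{blocks}
For each $n\ge1$ there are a function $d_n:(0,1)\to(0,+\infty]$, not depending on $\cH$ or $T$, and a risk model $\fR_n$ with law $\cH$ on $[0,+\infty)$, with the following properties.
\begin{itemize}
\item[(i)] $\lambda^0\le(n+1)\hl$, and $\limsup_{n}d_n(a)\le1/a^*$ for every $a\in(0,1)$.
\item[(ii)] Put $\tau_b=T_{bn}$ for $b\ge0$. Let $a:[0,T]\to(0,1)$ be measurable with finitely many values. Let $\alpha$ and $\Q$ be as in Proposition \ref{girsanov}, with $\int\alpha(t,z)F(\ud z)=a(\tau_b)$ for $\tau_b<t\le\tau_{b+1}\wedge T$. Then, for every nonincreasing $f:[0,T]\to[0,+\infty)$,
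\begin{equation}\label{wald}
\E^\Q\Big[\int_0^Tf(t)\hl_t\ud t\Big]\le nf(0)+n\,\E^\Q\Big[\sum_{b:\,\tau_b\le T}f(\tau_b)\,d_n(a(\tau_b))\Big].
\end{equation}
\end{itemize}
\end{proposition}

The construction and the proof are given in Appendix \ref{app}. We can now compare the number of claims under prevention with the number predicted by \eqref{hawkes}.

\begin{theorem}\label{freq}
In every risk model with law $\cH$ and for every effort $\bu$,
\begin{equation}\label{AE}
\gamma\,\E^\bu[\hL_T]\le\E^\bu[N_T]<\gamma^*\,\E^\bu[\hL_T].
\end{equation}
Equality holds on the left in the natural model under full effort. For every $\rho\in(0,\gamma^*)$ there is $n$ such that, in $\fR_n$,
\begin{equation}\label{AEsharp}
\E^\fu[N_T]\ge\rho\,\E^\fu[\hL_T]-n(\rho+1),\qquad\forall T>0 .
\end{equation}
\end{theorem}

\begin{proof}
Since $N$ has intensity $\gamma_t\lambda^0_t$ under $\P^\bu$,
\[
\E^\bu[\log L^\bu_T]=\E^\bu\Big[\int_0^T\Big(\log\gamma_t+\frac{1-\gamma_t}{\gamma_t}\Big)\ud N_t\Big]\le I(1/\gamma)\,\E^\bu[N_T].
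\]
We apply \eqref{entropy} with $\rho=\E^\bu[N_T]/\E^\bu[\hL_T]$. Its left-hand side equals $I(1/\rho)\E^\bu[N_T]$. Hence $I(1/\rho)\le I(1/\gamma)$, which means $\gamma\le\rho\le\gamma^*$.

If $\rho=\gamma^*$, then Jensen's inequality behind \eqref{entropy} is an equality, so $L^\bu_T=\rho^{N_T}e^{(1-\rho)\hL_T}$ a.s. This fails on the event $\{N_T=0\}$, which has positive probability and on which $L^\bu_T\ge1$.

In the natural model, $N$ has intensity $\gamma\hl$ under $\P^\fu$, which gives equality on the left. Finally, given $\rho<\gamma^*$, choose $n$ with $d_n(\gamma)\le1/\rho$. With $f\equiv1$ and $a\equiv\gamma$, \eqref{wald} gives $\E^\fu[\hL_T]\le n+(\E^\fu[N_T]+n)/\rho$, which is \eqref{AEsharp}.
\end{proof}

\section{The expected utility with a power mean approach}\label{sec:util}

For $M\ge1$ we define
\[
\varphi^-(M)=\gamma(M-1),\qquad\varphi^+(M)=\max_{0<a\le\gamma}\,a^*\big(\log M-I(\gamma/a)\big).
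\]
Note that $\varphi^-(M)=\max_{a>0}a(\log M-I(\gamma/a))$, so the conjugate $a^*$ again takes the place of $a$. We put $\varphi^\pm(+\infty)=+\infty$ and $0\cdot\infty=0$.

\begin{lemma}\label{phi}
The maximum defining $\varphi^+(M)$ is attained at a unique point $a=a_M$, which decreases with $M$. With $\theta=(\gamma-a)/(1-a)$,
\begin{equation}\label{param}
\varphi^+(M)=\theta(a^*-1),\qquad\log(\gamma M)=(1-\theta)\log a+\theta\log a^* .
\end{equation}
The function $\varphi^+$ increases continuously from $0$ to $+\infty$, and $\varphi^+(M)/a_M^*$ is increasing in $M$.
\end{lemma}

\begin{proof}
By \eqref{conj}, $(a^*)'=\frac{(a^*)^2(a-1)}{a^2(a^*-1)}<0$. The derivative of $a^*(\log M-I(\gamma/a))$ is therefore
\[
(a^*)'\big(\log M-I(\gamma/a)-\theta(1-1/a^*)\big).
\]
Both $I(\gamma/a)$ and $\theta(1-1/a^*)$ are continuous and strictly decreasing on $(0,\gamma]$, and their sum goes from $+\infty$ to $0$. So the maximizer is the unique point where this sum equals $\log M$, and it decreases continuously from $\gamma$ to $0$. This gives the first formula in \eqref{param} and the last sentence. The second formula holds because $\log a^*-\log a=1/a-1/a^*$ and $\theta(1/a-1)=\gamma/a-1$.
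\end{proof}

The following two inequalities are the key step.

\begin{proposition}\label{key}
Let $w(t,z)$ be a bounded measurable function. Suppose that $M(t)=\int e^{w(t,z)}F(\ud z)$ is nonincreasing on $[0,T]$ and takes finitely many values, all in $[1,+\infty)\setminus\{1/\gamma\}$. Then, in every risk model with law $\cH$ and for every effort $\bu$,
\begin{align*}
\E^\bu\Big[\exp\Big(\sum_{i\le N_T}w(T_i,Z_i)-\int_0^T\varphi^-(M(t))\hl_t\ud t\Big)\Big]&\ge1,\\
\E^\bu\Big[\exp\Big(\sum_{i\le N_T}w(T_i,Z_i)-\int_0^T\varphi^+(M(t))\hl_t\ud t\Big)\Big]&\le1 .
\end{align*}
\end{proposition}

\begin{proof}
We treat both cases together. If $\varphi=\varphi^-$, let $a(t)=\rho(t)=\gamma M(t)$. If $\varphi=\varphi^+$, let $a(t)=a_{M(t)}$ and $\rho(t)=a(t)^*$. In both cases put $p=(1-a)/(1-\gamma)$. Then
\begin{equation}\label{cancel}
\rho^{1-p}(\gamma M)^p=a,\qquad p\,\varphi(M)=(p-1)(\rho-1).
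\end{equation}
This is immediate for $\varphi^-$. For $\varphi^+$ it is \eqref{param}, since $\theta=1-1/p$. In the first case $p$ is nondecreasing in $t$, with $p\le1$ and $p\ne0$. In the second it is nonincreasing, with $p\ge1$. Define
\begin{align*}
G_t&=\prod_{i\le N_t}\frac{\rho(T_i)e^{w(T_i,Z_i)}}{M(T_i)}\,\exp\Big(\int_0^t(1-\rho(s))\hl_s\ud s\Big),\\
H_t&=L^\bu_t\exp\Big(\sum_{i\le N_t}w(T_i,Z_i)-\int_0^t\varphi(M(s))\hl_s\ud s\Big).
\end{align*}
The variable $G_t$ is a functional of $m$, so Proposition \ref{girsanov}, applied to the natural model, gives $\E^0[G_t]=1$. Thus
\[
\Pi(t,q)=\big(\E^0[G_t^{1-q}H_t^q]\big)^{1/q}\in[0,+\infty],\qquad q\ne0,
\]
is the power mean of order $q$ of $H_t/G_t$ under the probability $G_t\cdot\P^0$. In particular it is nondecreasing in $q$. We have $\Pi(0,q)=1$, and we must compare $\Pi(T,1)$ with $1$.

Let $(t',t'')$ be an interval on which $M$, and hence $a,\rho,p$, are constant. Almost surely no claim occurs at its endpoints. By \eqref{cancel} the terms in $\hl$ cancel, and
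\begin{equation}\label{ratio}
\frac{G_{t''}^{1-p}H_{t''}^p}{G_{t'}^{1-p}H_{t'}^p}
=\prod_{t'<T_i\le t''}a\Big(\frac{\gamma_{T_i}}\gamma\Big)^p\frac{e^{w(T_i,Z_i)}}M\;\exp\Big(\int_{t'}^{t''}p(1-\gamma_s)\lambda^0_s\ud s\Big).
\end{equation}
The process $1-p(1-\gamma_s)$ lies between $a$ and $1$. Let $\alpha(s,z)=(1-p(1-\gamma_s))e^{w(s,z)}/M$ for $s\in(t',t'')$, and $\alpha=1$ elsewhere. Then \eqref{ratio} equals
\[
\cE^\alpha_{t''}\prod_{t'<T_i\le t''}\frac{\chi(\gamma)}{\chi(\gamma_{T_i})},\qquad\text{where }\chi(y)=\frac{1-p(1-y)}{y^p}.
\]
Since $\chi'(y)=p(p-1)(1-y)y^{-p-1}$, the product is at least $1$ if $0<p\le1$, and at most $1$ if $p<0$ or $p\ge1$. Moreover $\E^0[\cE^\alpha_{t''}\,|\,\F_{t'}]=1$ by Proposition \ref{girsanov}. Taking expectations and raising to the power $1/p$, we obtain
\[
\Pi(t'',p)\ge\Pi(t',p)\ \text{ if }p\le1,\qquad\Pi(t'',p)\le\Pi(t',p)\ \text{ if }p\ge1 .
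\]
Now choose $0=t_0<\dots<t_J=T$ with $M$ constant on each $(t_{l-1},t_l)$, and let $p_l$ be the value of $p$ there. For $\varphi^-$ we get
\[
1=\Pi(t_0,p_1)\le\Pi(t_1,p_1)\le\Pi(t_1,p_2)\le\dots\le\Pi(T,p_J)\le\Pi(T,1).
\]
For $\varphi^+$ all these inequalities are reversed.
\end{proof}

For $\varphi=\varphi^\pm$, let $M^\pm:[0,T]\to[1,+\infty]$ be the smallest measurable solution of the Volterra equation
\begin{equation}\label{volterra}
M(t)=\int e^{k(t)z+\ell(z)g(t)}F(\ud z),\qquad g(t)=\int_t^Th(s-t)\varphi(M(s))\,\ud s .
\end{equation}
Its existence is shown in the next proof, and it does not depend on $\mu$. Put
\[
C^\pm=\int_0^T\mu(t)\varphi^\pm(M^\pm(t))\,\ud t\in[0,+\infty].
\]
For $\varphi^-$, \eqref{volterra} is the classical equation for the generating functional of a Hawkes process \cite{HO}. For a compound Poisson law it reduces to $M^\pm(t)=\int e^{k(t)z}F(\ud z)$. We can now state our main result on the expected utility.

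\begin{theorem}\label{main}
Under Assumption \ref{ass}, the following statements hold.
\begin{itemize}
\item[(i)] In every risk model with law $\cH$ and for every effort $\bu$,
\[
e^{C^-}\le\E^\bu[\Xi]\le e^{C^+}.
\]
\item[(ii)] In the natural model, $\E^\fu[\Xi]=e^{C^-}$.
\item[(iii)] Let $\cH_\nu$ be the law with baseline $\nu\mu$, for which the upper bound in (i) is $e^{\nu C^+}$. Then, with the supremum taken over all risk models with law $\cH_\nu$,
\[
\lim_{\nu\to+\infty}\frac1\nu\log\sup\E^\fu[\Xi]=C^+ .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: approximation.} Fix $\varphi=\varphi^\pm$. Let $c=(1/\gamma-1)/\sqrt2$, so that none of the nested grids $1+c2^{-j}\mathbb N_0$ contains $1/\gamma$. Start from $g_0=0$. For $j\ge1$, set
\[
\widetilde w_j(t,z)=j\wedge\big(k(t)z+\ell(z)g_{j-1}(t)\big),\qquad\widetilde M_j(t)=\int e^{\widetilde w_j(t,z)}F(\ud z).
\]
Let $M_j$ be $\widetilde M_j$ rounded down to the $j$-th grid, let $\kappa_j=j/(j+1)$, and set
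\[
w_j=\widetilde w_j-\log\frac{\widetilde M_j}{M_j},\qquad g_j(t)=\kappa_j\int_0^{T-t}h(s)\varphi(M_j(t+s))\,\ud s .
\]
The function $k$ is nonincreasing. By induction, $M_j$ and $g_j$ are nonincreasing in $t$ and nondecreasing in $j$, and $M_j$ lies below every solution of \eqref{volterra}. By monotone convergence the limits $M,g$ solve \eqref{volterra}, so $M=M^\pm$. Each $w_j$ satisfies the hypotheses of Proposition \ref{key}, with $\int e^{w_j}\ud F=M_j$, and $w_j(t,z)\to w(t,z):=k(t)z+\ell(z)g(t)$.

By \eqref{hawkes}, for every measurable $f\ge0$,
\[
\int_0^Tf(t)(\hl_t-\mu(t))\ud t=\sum_{i\le N_T}\ell(Z_i)\int_{T_i}^Th(s-T_i)f(s)\ud s .
\]
Since $w_j(t,z)\le k(t)z+\ell(z)g_j(t)$, it follows that
\begin{equation}\label{sub}
\log\Xi\ge\sum_{i\le N_T}w_j(T_i,Z_i)-\kappa_j\int_0^T\varphi(M_j(t))(\hl_t-\mu(t))\ud t .
\end{equation}
If $C^\pm<+\infty$, then $\varphi(M)$ is integrable and $g$ is bounded, and in the same way
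\begin{equation}\label{exact}
\log\Xi=C^\pm+\sum_{i\le N_T}w(T_i,Z_i)-\int_0^T\varphi(M(t))\hl_t\ud t .
\end{equation}

\emph{Step 2: proof of (i).} As $\hl\ge\mu$, we may replace $\kappa_j$ by $1$ in \eqref{sub}. For $\varphi^-$, Proposition \ref{key} then gives $\E^\bu[\Xi]\ge\exp(\int_0^T\mu\,\varphi^-(M_j)\ud t)$, and the right-hand side tends to $e^{C^-}$. If $C^+<+\infty$, we apply the second inequality of Proposition \ref{key} to $w_j$ and let $j\to\infty$. Fatou's lemma and \eqref{exact} give $\E^\bu[\Xi]\le e^{C^+}$.

\emph{Step 3: proof of (ii).} By (i) we may assume $C^-<+\infty$. In the natural model, \eqref{exact} reads $L^\fu_T\,\Xi=e^{C^-}\cE^\alpha_T$ with $\alpha=\gamma e^w$. Since $\int_0^TM(t)\hl_t\ud t<+\infty$ a.s., $\cE^\alpha$ is a positive local martingale. Thus $\E^\fu[\Xi]\le e^{C^-}$, and (i) gives equality.

\emph{Step 4: proof of (iii).} By (i), only a lower bound is needed. Take $\varphi=\varphi^+$, fix $j$, and set
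\[
f(t)=\varphi^+(M_j(t)),\qquad a(t)=a_{M_j(t)},\qquad\psi=\frac f{a^*}=\log M_j-I(\gamma/a).
\]
By Lemma \ref{phi}, $f$ and $\psi$ are nonincreasing and $0\le\psi\le\log M_j(0)$. Choose $n$ such that $\kappa_jd_n(a)\le1/a^*$ for each of the finitely many values of $a$. None of these objects depends on $\nu$.

We work in the model $\fR_n$ with law $\cH_\nu$. Let $\widetilde a_t=a(\tau_b)$ for $\tau_b<t\le\tau_{b+1}\wedge T$, and let $\Q$ be associated with $\alpha(t,z)=\widetilde a_te^{w_j(t,z)}/M_j(t)$. Then
\[
\log\frac{L^\fu_T}{\cE^\alpha_T}=\sum_{i\le N_T}\Big(\log\frac{\gamma M_j(T_i)}{\widetilde a_{T_i}}-w_j(T_i,Z_i)\Big)+\int_0^T(\widetilde a_t-\gamma)\lambda^0_t\ud t,
\]
and the last integral has the same $\Q$-expectation as $\sum_{i\le N_T}(1-\gamma/\widetilde a_{T_i})$. We insert \eqref{sub} in $\E^\fu[\Xi]=\E^\Q[\Xi L^\fu_T/\cE^\alpha_T]$ and apply Jensen's inequality. This gives
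\begin{equation}\label{gibbs}
\begin{split}
\log\E^\fu[\Xi]\ge{}&\kappa_j\nu\int_0^T\mu f\,\ud t-\kappa_j\E^\Q\Big[\int_0^Tf(t)\hl_t\ud t\Big]\\
&+\E^\Q\Big[\sum_{i\le N_T}\big(\log M_j(T_i)-I(\gamma/\widetilde a_{T_i})\big)\Big],
\end{split}
\end{equation}
where the expectations on the right are finite by Proposition \ref{girsanov}.

A claim in $(\tau_b,\tau_{b+1}\wedge T]$ contributes to the last sum at least
\[
\psi(\tau_b)-\big(\log M_j(\tau_b)-\log M_j(\tau_{b+1}\wedge T)\big).
\]
The differences in brackets telescope, and every block except the last contains $n$ claims. So the sum is at least $n\sum_{\tau_b\le T}\psi(\tau_b)-2n\log M_j(0)$. On the other hand, by \eqref{wald} and the choice of $n$,
\[
\kappa_j\E^\Q\Big[\int_0^Tf(t)\hl_t\ud t\Big]\le nf(0)+n\,\E^\Q\Big[\sum_{\tau_b\le T}\psi(\tau_b)\Big].
\]
The sums over blocks cancel in \eqref{gibbs}, leaving
\[
\log\E^\fu[\Xi]\ge\kappa_j\nu\int_0^T\mu\,\varphi^+(M_j)\ud t-nf(0)-2n\log M_j(0).
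\]
It remains to divide by $\nu$, let $\nu\to+\infty$, and then let $j\to\infty$.
\end{proof}

\begin{remark}
The natural model attributes all clustering to true contagion. By (i) and (ii), no other explanation of the same law, such as a latent factor, makes a constant effort more effective. For a fixed baseline we do not claim that $e^{C^+}$ is the exact supremum.
\end{remark}

\section{The optimization problem over all filtrations}\label{sec:opt}

We now turn to problem \eqref{value}, in which the agent knows the model and observes $\bF$. A larger filtration has two opposite effects. It shows when effort is needed, which saves costs, and it may make the effort less effective. Either effect can dominate completely.

\begin{theorem}\label{opt}
Let $\fR$ range over all risk models with law $\cH$. Then
\[
\inf_\fR v(\fR)=e^{C^-}.
\]
In the case of pure self-protection, that is $\gamma^{(2)}\equiv1$, we also have
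\[
\sup_\fR v(\fR)=\E^0\big[e^{-\eta Y^{\mathbf 0}_T}\big],
\]
where the right-hand side is the expected disutility under null effort.
\end{theorem}

\begin{proof}
Since $e^{-\eta Y^\bu_T}\ge\Xi$, Theorem \ref{main} gives $v(\fR)\ge e^{C^-}$. For the converse, assume $C^-<+\infty$, fix $j\ge2$ and let $n=j^2$. We use Subsection \ref{signal} with $\xi=(\xi_1,\dots,\xi_j)$, where $\xi_i=\lfloor n^2W_i\rfloor\bmod n$.

For $i>j$ we have $q_i\equiv1$. For $i\le j$, the hazard rate $q_i$ vanishes except on one interval of length $n^{-2}$ in each cell $[l/n,(l+1)/n)$. By lack of memory, $\lfloor nW_i\rfloor$ is independent of $\xi_i$. Hence $\int_0^xq_i=x$ when $x$ is a multiple of $1/n$, and $|\int_0^xq_i-x|\le1/n$ for all $x$. By \eqref{intensity}, $\Lambda_T\le\hL_T+1/j$.

Take $\bu_t=\fu\one_{\{\lambda^0_t>0\}}$. Almost surely all claims occur while $\lambda^0>0$. Therefore
\[
L^\bu_T\le e^{1/j}\gamma^{N_T}e^{(1-\gamma)\hL_T},\qquad e^{-\eta Y^\bu_T}\le\Xi\exp\Big(K\int_0^T\one_{\{\lambda^0_t>0\}}\ud t\Big),
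\]
with $K=\eta e^{rT}(c_1(\zeta_1)+c_2(\zeta_2))$. On $\{N_T<j\}$, counting cells gives
\[
\int_0^T\one_{\{\lambda^0_t>0\}}\hl_t\ud t\le\frac{\hL_T}n+\frac j{n^2}\le\frac{\hL_T+1}n .
\]
So the time spent at full effort is at most $\varepsilon_j$, where $\varepsilon_j=T\wedge\frac{\hL_T+1}{n\inf\mu}$ on $\{N_T<j\}$ and $\varepsilon_j=T$ otherwise. The value of this model is then at most
\[
e^{1/j}\,\E^0\big[\gamma^{N_T}e^{(1-\gamma)\hL_T}\,\Xi\,e^{K\varepsilon_j}\big].
\]
This expectation involves only $m$, so it can be computed in the natural model. By dominated convergence and Theorem \ref{main}(ii), it tends to $e^{C^-}$.

Now let $\gamma^{(2)}\equiv1$. Then $\Xi=e^{-\eta Y^{\mathbf 0}_T}$, so $v(\fR)\le\E^0[\Xi]$ in every model. For $n\ge1$, let $(D_i,\sigma_i)$ be independent copies of the pair $(D,\sigma)$ in (F2). We use Subsection \ref{signal} with $\xi=\{D_i\}_{i\ge1}$ and $W_i=D_i^++\sigma_i$, so that $q_i(x)=(n+1)\one_{\{x>D_i^+\}}$.

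Let $\bu^n$ be any effort in this model, extended by zero after $T$. Under $\P^{\bu^n}$ the law of $\xi$ is unchanged, and the $Z_i$ are still i.i.d.\ with law $F$ and independent of $\xi$. By (F1), $\gamma(n+1)\sigma_i$ is bounded by a standard exponential variable. Also, $D_i^+$ converges in law to a standard exponential variable as $n\to\infty$. Hence the law of $\{(W_i,Z_i,\ell(Z_i))\}_{i\ge1}$ under $\P^{\bu^n}$ converges weakly to its law under $\P^0$, which does not depend on $n$.

Each $T_i$ is a continuous function of this sequence, because $h$ is bounded and $\inf\mu>0$. So $\exp(\sum_ik(T_i)Z_i\one_{\{T_i<T\}})$, which equals $\Xi$ a.s., is a lower semicontinuous function of it. We conclude that
\[
\liminf_n\E^{\bu^n}\big[e^{-\eta Y^{\bu^n}_T}\big]\ge\liminf_n\E^{\bu^n}[\Xi]\ge\E^0[\Xi].
\]
Since the efforts $\bu^n$ are arbitrary, the second formula follows.
\end{proof}

\begin{remark}
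For a homogeneous compound Poisson law, $e^{C^-}$ is the value found in \cite[Proposition 5.2]{CC} with both costs set to zero. The second formula shows that the loss law alone guarantees no gain from self-protection, even when it is free. With costly self-insurance we do not determine the supremum.
\end{remark}

\section{The case of a constant baseline}\label{sec:const}

For constant $\mu$, Theorem \ref{freq} takes an explicit form. In statements about $T\to+\infty$, models and efforts are defined on $[0,+\infty)$ and $\P^\bu$ is defined on each $\F_T$.

\begin{proposition}\label{const}
Let $\mu$ be constant and $\beta:=\bar\ell\int_0^{+\infty}h(s)\ud s<1$.
\begin{itemize}
\item[(i)] If $h=0$, the set of ratios $\E^\bu[N_T]/\E^0[N_T]$, over all horizons, all risk models with law $\cH$ and all efforts, is $[\gamma,\gamma^*)$. Every value is attained under full effort.
\item[(ii)] If $\gamma^*\beta<1$, then in every model and for every effort
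\[
\frac{\gamma\mu}{1-\gamma\beta}\le\liminf_{T\to+\infty}\frac{\E^\bu[N_T]}T\le\limsup_{T\to+\infty}\frac{\E^\bu[N_T]}T\le\frac{\gamma^*\mu}{1-\gamma^*\beta},
\]
and neither constant can be improved.
\item[(iii)] If $\gamma^*\beta>1$, there is a model in which $\E^\fu[N_T]$ grows at least exponentially in $T$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here $\hL_T=\mu T=\E^0[N_T]$. By Theorem \ref{freq} the ratio lies in $[\gamma,\gamma^*)$. Under full effort it equals $\gamma$ in the natural model, and it comes arbitrarily close to $\gamma^*$ in the models $\fR_n$. Choosing between two models by a coin toss at time $0$ gives a model with the same law, and produces all intermediate values.

(ii) The function $f(t)=\E^\bu[N_t]$ is finite and nondecreasing. By \eqref{hawkes},
\[
\E^\bu[\hL_t]=\mu t+\bar\ell\int_0^th(s)f(t-s)\ud s\le\mu t+\beta f(t).
\]
So \eqref{AE} gives $f(t)\le\gamma^*\mu t/(1-\gamma^*\beta)$. In the natural model under full effort, the same bound holds with $\gamma$ in place of $\gamma^*$.

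Suppose next that $f(t)\ge\rho\E^\bu[\hL_t]-K$ for all $t$, with $\rho<\gamma^*$. By Fatou's lemma, $x=\liminf f(t)/t$ satisfies $x\ge\rho(\mu+\beta x)$, that is, $x\ge\rho\mu/(1-\rho\beta)$. By \eqref{AE} this applies to every model with $\rho=\gamma$. By \eqref{AEsharp} it applies to a suitable $\fR_n$ under full effort with any $\rho<\gamma^*$.

(iii) Choose $\rho<\gamma^*$ and $s_0$ such that $y:=\rho\bar\ell\int_0^{s_0}h(s)\ud s>1$. In the model of \eqref{AEsharp}, $f(t)\ge yf(t-s_0)$ for all large $t$, and the claim follows by iteration.
\end{proof}

\begin{remark}
In \cite{CC} the intensity is strictly positive, and this restriction does not change (i). Take one of the above models with baseline $(1-\varepsilon)\mu$ and add an independent compound Poisson process with rate $\varepsilon\mu$. Then $\varepsilon\mu\le\lambda^0\le(n+1)\mu$, and a ratio $\rho$ becomes $(1-\varepsilon)\rho+\varepsilon\gamma$. If $F$ has all exponential moments, these models satisfy the hypotheses of \cite[Theorem 3.8]{CC}.
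\end{remark}

\begin{example}
For $\gamma=0.9$, $0.5$, $0.2$, $0.1$ we have $\gamma^*\approx1.115$, $2.461$, $28.7$, $2202$, respectively. Consider a Hawkes law with $\beta=1/2$, whose long-run claim frequency is $2\mu$. Halving the intensity lowers this frequency to $2\mu/3$ in the natural model. In another model with the same law, it makes the expected number of claims grow exponentially.
\end{example}

\appendix
\section{Proof of Proposition \ref{blocks}}\label{app}

\begin{proof}
\emph{Step 1: the model.} Let $\Phi_n$ be the distribution function of the Gamma$(n,1)$ law, and let $\Psi=\Phi_n^{-1}\circ(1-\Phi_n)$. This is a decreasing map which preserves that law. For $b\ge0$, let $B_b=\{bn+1,\dots,(b+1)n\}$. Take the following independent variables:
\begin{itemize}
\item $A_0$, with law Gamma$(n,1)$;
\item for each $b\ge0$, a vector $(V_i)_{i\in B_b}$, uniform on the simplex $\{V_i\ge0,\ \sum_{i\in B_b}V_i=1\}$;
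\item for each $i\ge1$, exponential variables $R'_i$ with rate $n$ and $\sigma_i$ with rate $n+1$.
\end{itemize}
Define recursively, for $b\ge0$ and $i\in B_b$,
\[
D_i=A_bV_i-R'_i,\qquad W_i=D_i^++\sigma_i,\qquad R_i=D_i^-+\sigma_i,\qquad A_{b+1}=\Psi\Big(n\sum_{i\in B_b}R_i\Big).
\]
In the clock $\hL$, the quiet phase before the $i$-th claim lasts $D_i^+$ and the exposure lasts $\sigma_i$.

We show by induction that $A_b$ has law Gamma$(n,1)$ and is independent of $(W_i)_{i\le bn}$. Assume this for $b$. Both $A_b$ and $(W_i)_{i\le bn}$ are functions of $A_0$ and of the variables of earlier blocks, so they are jointly independent of $(V_i,R'_i,\sigma_i)_{i\in B_b}$. The products $A_bV_i$, $i\in B_b$, are i.i.d.\ standard exponential. By (F2), the $2n$ variables $W_i,R_i$, $i\in B_b$, are independent exponential variables with rates $1$ and $n$, and they are independent of $(W_i)_{i\le bn}$. Hence $n\sum_{i\in B_b}R_i$, and with it $A_{b+1}$, has law Gamma$(n,1)$ and is independent of $(W_i)_{i\le(b+1)n}$. This completes the induction. It also shows that $\{W_i\}_{i\ge1}$ is an i.i.d.\ standard exponential sequence.

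Let $\xi=(A_0,\{V_i\},\{R'_i\})$. Each $D_i$ is a function of $(\xi,\sigma_1,\dots,\sigma_{i-1})$. So this vector generates the same $\sigma$-field as $(\xi,W_1,\dots,W_{i-1})$, and
\[
q_i(x)=(n+1)\one_{\{x>D_i^+\}}.
\]
Let $\fR_n$ be the resulting model of Subsection \ref{signal}. By \eqref{intensity}, $\lambda^0\le(n+1)\hl$ and $\Lambda_{T_i}-\Lambda_{T_{i-1}}=(n+1)\sigma_i$.

\emph{Step 2: the functions $d_n$.} Let $\Gamma$ have law Gamma$(n,1)$, let $S=\Gamma/(a(n+1))$, and define
\[
d_n(a)=\frac1n\,\E\big[S+\Psi(nS)\big].
\]
Fix $y\in(1/a^*,1)$. Then $I(y)<I(1/a)$, so there is $x\in(1,1/a)$ with $I(y)<I(x)$. By Cram\'er's theorem,
\[
\frac1n\log(1-\Phi_n(nx))\to-I(x),\qquad\frac1n\log\Phi_n(ny)\to-I(y).
\]
Hence $\Psi(nx)\le ny$ for large $n$. For large $n$ we also have $nS\ge\Gamma$, so $\Psi(nS)\le\Psi(\Gamma)$, and $\Psi(\Gamma)$ has second moment $n(n+1)$. Splitting according to whether $S>x$ and using the Cauchy--Schwarz inequality, we get
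\[
d_n(a)\le\frac1{an}+y+\Big(\frac{n+1}n\,\mathbb P(S\le x)\Big)^{1/2}.
\]
Since $S\to1/a>x$ in probability, $\limsup_nd_n(a)\le y$. Letting $y\downarrow1/a^*$ proves (i).

\emph{Step 3: proof of \eqref{wald}.} Let $S_b=\sum_{i\in B_b}\sigma_i$. Since $D_i^+\le A_bV_i$, $R_i\ge\sigma_i$ and $\Psi$ is decreasing,
\[
\hL_{\tau_{b+1}}-\hL_{\tau_b}\le A_b+S_b,\qquad A_{b+1}\le\Psi(nS_b).
\]
As $f$ is nonnegative and nonincreasing, it follows that
\begin{equation}\label{pathwise}
\int_0^Tf(t)\hl_t\ud t\le\sum_{\tau_b\le T}f(\tau_b)(A_b+S_b)\le f(0)A_0+\sum_{\tau_b\le T}f(\tau_b)\big(S_b+\Psi(nS_b)\big).
\end{equation}

We extend $\Q$ to the end of the block in progress at time $T$. If $\tau_b\le T<\tau_{b+1}$, put $\alpha=a(\tau_b)$ on $(T,\tau_{b+1}]$ and $\alpha=1$ afterwards. This involves at most $n$ further claims. So the domination argument in the proof of Proposition \ref{girsanov}, applied conditionally on $\F_T$, gives $\E^0[\cE^\alpha_\infty\,|\,\F_T]=\cE^\alpha_T$. Thus $\cE^\alpha_\infty\cdot\P^0$ is a probability equivalent to $\P^0$ which agrees with $\Q$ on $\F_T$, and we still call it $\Q$.

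On $\{\tau_b\le T\}$ and for $i\in B_b$, the $\Q$-compensator of $N$ increases by $a(\tau_b)(n+1)\sigma_i$ over $(T_{i-1},T_i]$. By (F1), on this event $a(\tau_b)(n+1)S_b$ has conditional law Gamma$(n,1)$ given $\F_{\tau_b}$. Therefore
\[
\E^\Q\big[S_b+\Psi(nS_b)\,\big|\,\F_{\tau_b}\big]=n\,d_n(a(\tau_b))\qquad\text{on }\{\tau_b\le T\}.
\]
Finally $\E^\Q[A_0]=n$, because $\Q=\P^0$ on $\F_0$. Taking expectations in \eqref{pathwise} gives \eqref{wald}.
\end{proof}

\end{document}
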